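# OPTIMAL CONVERGENCE EXPONENTS FOR A CLASS OF NONLINEAR APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider line-search, projection, trust-region and Levenberg–Marquardt methods with positive semidefinite second-order terms, star-shaped step domains, bounded steps and a sufficient decrease test. Smooth problems in two variables are constructed on which every choice of the control parameters is slow. For discrete $\ell_p$ approximation with four bounded derivatives on $\mathbf R^n$, the best choice needs exactly of order $\epsilon^{-\nu}$ steps in the worst case to reduce the linearization gain to $\epsilon$. Here $\nu=2$ for $p=1,\infty$, $\nu=2p/(2p-1)$ for $1<p\le2$, and $\nu=4/3$ for $2\le p<\infty$.*

## 1 Introduction

The setting is that of POWELL [11] and SCHABACK [12]. Let $h=\mathcal N^r$, $r\ge1$, be a power of a norm $\mathcal N$ on $\mathbf R^m$, and let $f:\mathbf R^n\to\mathbf R^m$ be smooth, where $m,n\ge2$. The error and its linearization are

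$$F(x):=h(f(x)),\qquad \varphi(x,s):=h(f(x)+\nabla f(x)s).$$

With the Euclidean norm $\|.\|$, stationarity is measured by the **normalized linearization gain**

$$\psi(x):=F(x)-\min_{\|s\|\le1}\varphi(x,s).$$

SCHABACK introduces a class of algorithms in which a second-order term, a domain, a projector and a stepsize are chosen at each iteration. For several ways of controlling these parameters he proves

$$\sum_k\psi^2(x_k)<\infty \tag{1}$$

([12], Theorem 5.3). The class leaves much freedom, and we ask how far the exponent 2 can be lowered by the **best** control, even one that knows $f$ completely. Under the restrictions stated in the abstract, and made precise in section 2, the answer is as follows.

1. Let $\mathcal N$ be nondifferentiable at some nonzero point, as the $\ell_1$ and Chebyshev norms are. Then no control improves (1). For each nondecreasing $g\ge0$ with $g(t)/t^2$ unbounded at zero there is one problem on which **all** runs have $\sum g(\psi(x_k))=\infty$. This remains true if trust-region steps with bounded indefinite second-order terms are admitted.
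2. For no norm can the exponent be lowered below $4/3$.
3. For $\ell_p$ approximation with four bounded derivatives, the best control needs exactly of order $\epsilon^{-\nu_p}$ steps in the worst case to reach $\psi\le\epsilon$, where

$$\nu_p:=\begin{cases}2p/(2p-1),&1\le p\le2,\\ 4/3,&2\le p<\infty,\\ 2,&p=\infty.\end{cases} \tag{2}$$

The $\mathcal O(\epsilon^{-2})$ bound that corresponds to (1) is proved by CARTIS, GOULD and TOINT [5]. Most known lower bounds are of two kinds. In [4] and [6] a function is fitted to the iterates of a given method or family of methods. The bounds of CARMON et al. [3], and those of YUDIN and GASNIKOV [14] for Gauss–Newton methods, hide information from the algorithm in a space of growing dimension. Neither kind restricts a method that chooses its matrices freely with knowledge of $f$.

Our examples hide nothing. In fact, the method of [7], which puts a Taylor polynomial of $f$ of any degree $d$ inside the norm, solves them in $\mathcal O(\epsilon^{-1-1/d})$ steps. The bounds (2) thus measure the cost of keeping $f$ linearized inside $h$.

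The examples are curved valleys, a classical source of difficulty. Their local effect for nonsmooth $h$ is known from MARATOS [10] and YUAN [13], and BROOKS [2] observes power laws for Levenberg–Marquardt methods in such valleys numerically. Closest in spirit is JARRE [9], who proves that piecewise linear descent paths for NESTEROV's Chebyshev–Rosenbrock function need a number of pieces exponential in $n$. We work in fixed dimension and obtain the exact dependence on $\epsilon$ and $p$. Our upper bound uses cubic Taylor polynomials as in [1], [7], together with a theorem of D'ACUNTO and KURDYKA [8]. The new point there is that their progress can be reproduced by steps from the class.

## 2 A Class of Algorithms

We fix $\gamma\in(0,1)$, $R\ge1$ and $M\ge0$. At a point $x$, an algorithm chooses a symmetric matrix $B$, a set $S\subset\mathbf R^n$ and a stepsize $t\in(0,1]$. It takes a minimizer $\tilde s$ of

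$$\Phi(x,s):=\varphi(x,s)+\tfrac12s^TBs$$

over $S$ and moves to $x+s$ with $s=t\tilde s$. The step must satisfy $\|s\|\le R$ and Axiom 2.1 of [12], that is

$$A:=F(x)-F(x+s)\ \ge\ \gamma\,\bigl(F(x)-\Phi(x,s)\bigr). \tag{3}$$

We distinguish two types of steps.

- **Type I:** $B$ is positive semidefinite, of any size, and $S$ is star-shaped with respect to $0$.
- **Type II:** $\|B\|\le M$, $t=1$, and $S$ is a Euclidean ball centered at $0$.

A **run** is any sequence $x_0,x_1,\dots$ of points joined by such steps. No rule for choosing the parameters is assumed, and inner iterations are not counted.

Star-shapedness is not required in [12], but balls in any norm, the whole space, and their images under projectors all have this property. So does the convex domain of the quadratic constraint method in section 6 of [12]. The steps of these methods are bounded if the radii are bounded, or if the damping or constraint parameters are bounded away from zero.

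We shall need the oscillation of the linearization along a step,

$$\Omega:=\max_{0\le\tau\le1}|\varphi(x,\tau s)-F(x)|.$$

**Lemma 2.1** *A step of either type with $s^TBs\ge0$ satisfies $\Omega\le2A/\gamma$.*

**Proof:** Put $\phi(\tau):=\varphi(x,\tau s)$ and $\beta:=s^TBs$. The convex function $\phi(\tau)+\frac12\beta\tau^2$ attains its minimum over $[0,1/t]$ at $1/t$. It is therefore nonincreasing on $[0,1]$, and the left derivative of $\phi$ at $1$ is at most $-\beta$. By convexity, $\phi$ is nonincreasing on $[0,1]$ and $\Omega=\phi(0)-\phi(1)\ge\beta$. Now (3) gives $A\ge\gamma(\Omega-\beta/2)\ge\gamma\Omega/2$. ■

Steps of type II have $\Phi(x,s)\le\Phi(x,0)=F(x)$. Hence $F$ is nonincreasing along every run.

## 3 A Class of Problems

We say that $\mathcal N$ has a **valley of order** $q\in[1,2]$ if there are $u,v\in\mathbf R^m$ and $c>0$ with

$$\mathcal N(u)=1,\qquad \mathcal N(u+av)\ge1+c|a|^q\quad\text{for }|a|\le1. \tag{4}$$

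Such vectors are necessarily linearly independent.

**Lemma 3.1** *Every norm has a valley of order 2. For $1\le p\le2$ the $\ell_p$ norm has one of order $p$. A norm that is nondifferentiable at some nonzero point has one of order 1.*

**Proof:** In the first case let $u$ maximize $\|u\|$ subject to $\mathcal N(u)=1$, and take $v\perp u$ with $\|v\|=\|u\|$. Then $\mathcal N(u+av)\ge\|u+av\|/\|u\|=\sqrt{1+a^2}$. In the second case take two coordinate vectors.

In the third case let $\lambda_1\ne\lambda_2$ be subgradients at a point $u$ with $\mathcal N(u)=1$. They are linearly independent, because $\lambda_1^Tu=\lambda_2^Tu=1$. A vector $v$ with $\lambda_1^Tv=1=-\lambda_2^Tv$ gives $\mathcal N(u+av)\ge1+|a|$. ■

We assume (4) up to the end of section 5. In these sections $c$ and $C$ denote positive constants that depend only on $h$, the chosen valley, $\gamma$, $R$ and $M$.

For $1\le b\le2$ consider the height above the floor of the valley,

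$$H(a,b):=h(bu+av)-h(bu).$$

It is convex in $a$ and vanishes at $a=0$. By (4) and homogeneity, $H(a,b)\ge c|a|^q$ for $|a|\le1$. Convexity shows that $H(.,b)$ decreases on $(-\infty,0]$, increases on $[0,\infty)$, and satisfies

$$|H(a',b)-H(a,b)|\ge c|a'-a|^q\quad\text{if } aa'\ge0,\ |a'-a|\le1. \tag{5}$$

For $q=1$ the restriction $|a'-a|\le1$ can be dropped.

We now bend the valley and give its floor a small slope. Put $L:=2R$. Fix a $C^\infty$ function $\chi\ge0$ with support in $[-\pi,2\pi]$ and $\sum_{j\in\mathbf Z}\chi(.-2\pi j)=1$. Take $\Lambda\ge1$ and numbers $e_j\ge0$ with

$$2\pi L\sum_{j\in\mathbf Z}e_j\le1. \tag{6}$$

Let $\xi,\eta$ be the first two coordinates of $x$, and define

$$e(\xi):=\sum_je_j\,\chi(\xi/L-2\pi j),\qquad b(\xi):=1+\int_\xi^\infty e(\xi')\,d\xi',$$

$$a(x):=\Lambda\eta-\sin(\xi/L),\qquad f(x):=b(\xi)\,u+a(x)\,v. \tag{7}$$

Then $0\le e\le1$, $1\le b\le2$ and $F\ge1$. Each derivative of $f$ of positive order is bounded independently of the $e_j$. On the **bend**

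$$I_j:=L\cdot[\,2\pi j+\pi/6,\ 2\pi j+5\pi/6\,]$$

we have $e(\xi)=e_j$ and $\sin(\xi/L)\ge\frac12$. Each bend is longer than $4R$. All runs will start in

$$U:=\{x:\ |\xi|<1,\ |a(x)|<1\}.$$

## 4 Basic Lemmas

Consider a step $s$ from an iterate $x$. We write $a,b,e$ for the values at $x$, $d$ for the first coordinate of $s$, and $\delta:=\nabla a(x)s$. Then

$$\varphi(x,\tau s)=h\bigl((b-\tau ed)u+(a+\tau\delta)v\bigr).$$

Since $F(x)\le F(x_0)\le C$ and $\varphi(x,s)\le F(x)+MR^2/2$, we have $|a|,|\delta|\le C$. Thus all arguments of $h$ below lie in a bounded set that is independent of $\Lambda$ and the $e_j$. As $h$ is Lipschitz continuous there,

$$|H(a+\tau\delta,b)-H(a,b)|\le\Omega+Ce|d|,\qquad0\le\tau\le1. \tag{8}$$

**Lemma 4.1** *Steps of type I satisfy*

$$\Omega\le C(A+e|d|). \tag{9}$$

*If $q=1$ and $\Lambda$ exceeds a suitable constant, so do steps of type II.*

**Proof:** By Lemma 2.1 we need only treat a step of type II with $Q:=-s^TBs>0$. Put $D:=F(x)-\Phi(x,s)\in[0,A/\gamma]$. For $0\le\tau\le1$, the minimality of $s$ and the convexity of $\varphi$ give

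$$F(x)-D\le\Phi(x,\tau s)\le\varphi(x,\tau s)\le F(x)+Q/2,$$

so that $\Omega\le D+Q/2$.

Let $s'\in S$ be the orthogonal projection of $s$ onto the kernel of $\nabla a(x)$. Then $\|s-s'\|\le|\delta|/\Lambda$, and therefore

$$\varphi(x,s')\le F(x)+Ce|d|+C|\delta|/\Lambda,\qquad s'^TBs'\le-Q+2MR|\delta|/\Lambda.$$

Inserting this into $F(x)-D\le\Phi(x,s')$ gives $Q/2\le D+Ce|d|+C|\delta|/\Lambda$. Hence

$$\Omega\le2D+Ce|d|+C|\delta|/\Lambda.$$

By (5) with $q=1$, the function $H(.,b)$ varies by at least $c|\delta|/2$ between $a$ and $a+\delta$. So (8) implies $|\delta|\le C(\Omega+e|d|)$, and (9) follows for large $\Lambda$. ■

We now fix such a $\Lambda$ if $q=1$. If $q>1$ we put $\Lambda=1$ and admit steps of type I only.

The next lemma bounds the cost of passing a bend. A single step can be long although it gains little, by crossing to the same height on the opposite wall of the valley. The proof shows that this cannot be repeated within one bend without paying for it.

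**Lemma 4.2** *Let $x_k,\dots,x_{k+N}$ have their first coordinates in $I_j$, and let $|\xi_{k+N}-\xi_k|\ge2R$. Then*

$$N^{2q-1}\bigl(F(x_k)-F(x_{k+N})+e_j\bigr)\ge c. \tag{10}$$

**Proof:** Consider one of these steps, leading from $x$ to $x^+$, and put

$$W:=A+e_j|d|,\qquad\bar a:=a+\delta,\qquad a^+:=a(x^+).$$

Taylor's formula gives

$$d^2/(4L^2)\le a^+-\bar a\le1. \tag{11}$$

The value of $b$ at $x^+$ is $b-e_jd$, and hence $|H(a^+,b)-H(a,b)|\le CW$. Together with (8) and (9) we obtain

$$|H(a',b)-H(a,b)|\le CW\quad\text{for }a'=a^+\text{ and for all }a'\text{ between }a\text{ and }\bar a. \tag{12}$$

Split $H=H_-+H_+$ with $H_-(a,b):=H(\min(a,0),b)$ and $H_+(a,b):=H(\max(a,0),b)$. The numbers

$$\alpha:=H_-(\bar a,b)-H_-(a^+,b),\qquad\beta:=H_+(a^+,b)-H_+(\bar a,b)$$

are nonnegative. At least half of $[\bar a,a^+]$ lies on one side of $0$, so (5) and (11) give $\alpha+\beta\ge c|d|^{2q}$. By (12), $|\beta-\alpha|\le CW$. Thus

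$$|d|^{2q}\le C\bigl(W+\min(\alpha,\beta)\bigr). \tag{13}$$

Next, $H_-(\bar a,b)\le H_-(a,b)+CW$. This is trivial for $\bar a\ge0$. For $\bar a<0$ it follows from (12), because $\min(a,0)$ then lies between $a$ and $\bar a$. With the potential $Z(x):=H_-(a(x),b(\xi))\ge0$ we conclude that

$$\alpha\le Z(x)-Z(x^+)+CW. \tag{14}$$

Now omit the first of the $N$ steps that has $a^+>0$, if there is one, and let $\sum'$ denote summation over the others. Before the omitted step we have $\beta=0$. At its endpoint $Z=0$, so by (14) the sum of the $\alpha$ over all later steps is at most $C\sum'W$. Hence (13) yields

$${\sum}'|d|^{2q}\le C{\sum}'W.$$

The remaining length $X:=\sum'|d|$ is at least $R\ge1$. By Hölder's inequality,

$$X^{2q}\le N^{2q-1}{\sum}'|d|^{2q}\le CN^{2q-1}\bigl(F(x_k)-F(x_{k+N})+e_j\bigr)X,$$

and (10) follows. ■

**Lemma 4.3** *There is a constant $\lambda>0$ such that $\psi(x)\ge\lambda e(\xi)$ at all iterates.*

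**Proof:** Let $s$ have first coordinate $d=\lambda b$, and determine its second coordinate by $\delta=-\lambda ea$. Let any further coordinates be zero. Then $\|s\|\le C\lambda\le1$ for a small constant $\lambda\le1$, and

$$f(x)+\nabla f(x)s=(1-\lambda e)f(x).$$

Therefore $\psi(x)\ge\lambda eF(x)\ge\lambda e$. ■

## 5 Global Lower Bounds

**Theorem 5.1** *Let $\mathcal N$ have a valley of order $q$, let $\gamma,R,M$ be given, and put*

$$\nu:=\frac{2q}{2q-1}.$$

*There are constants $c_0,K_0,K_1,\ldots>0$ and a neighbourhood $U$ of $0$ with the following property. For every sequence $\epsilon_0\ge\epsilon_1\ge\dots\ge0$ with*

$$\sum_{k\ge0}(k+1)^{1/\nu-1}\epsilon_k\le c_0 \tag{15}$$

*there is an $f\in C^\infty(\mathbf R^n,\mathbf R^m)$, depending on two variables only, such that*

1. *$F\le K_0$ on $U$, and $\|D^if\|\le K_i$ on $\mathbf R^n$ for all $i\ge1$,*
2. *every run of type I steps with $x_0\in U$ satisfies $\psi(x_k)\ge\epsilon_k$ for all $k$.*

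*For $q=1$ the runs may also contain steps of type II.*

**Proof:** Take $f$ from (7), at first with arbitrary $e_j$ subject to (6). The first assertion was noted in sections 3 and 4.

Suppose that $J$ bends lie strictly between $\xi_0$ and $\xi_k$. The steps have length at most $R$, so each of these bends contains a block of consecutive iterates as in Lemma 4.2. Let the block in $I_j$ have $N_j$ steps and decrease $F$ by $A_j$. The blocks are disjoint, and $1/\nu+1/(2q)=1$. By (10), Hölder's inequality and (6),

$$J\le C\sum_jN_j^{1/\nu}(A_j+e_j)^{1/(2q)}\le Ck^{1/\nu}\bigl(F(x_0)+1\bigr)^{1/(2q)}.$$

Thus $|\xi_k|\le C(k+1)^{1/\nu}$. By Lemma 4.3 there is a constant $C_1\ge1$, independent of the $e_j$ and of the run, such that

$$\psi(x_k)\ge\lambda\min\{e_j:\ |j|\le C_1(k+1)^{1/\nu}\}. \tag{16}$$

Let $k(j)$ be the least $k\ge0$ with $|j|\le C_1(k+1)^{1/\nu}$, and choose $e_j:=\epsilon_{k(j)}/\lambda$. For $N\ge1$ the number of $j$ with $k(j)<N$ is at most

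$$3C_1N^{1/\nu}\le3C_1\sum_{k<N}(k+1)^{1/\nu-1}.$$

Since the $\epsilon_k$ decrease to zero, summation by parts gives $\sum_je_j\le3C_1c_0/\lambda$. So (6) holds if $c_0$ is small enough, and (16) becomes the second assertion. ■

**Theorem 5.2** *Under the same assumptions, each of the following holds for some $f$ with the bounds of Theorem 5.1, simultaneously for all infinite runs admitted there.*

1. *For a given $\epsilon>0$, we have $\psi(x_k)\ge\epsilon$ for all $k<\lfloor(c_0/(\nu\epsilon))^\nu\rfloor$.*
2. *For all $k$, we have $\psi(x_k)\ge c\,(k+1)^{-1/\nu}\log^{-2}(k+2)$.*
3. *For a given nondecreasing $g\ge0$ with $\limsup_{t\downarrow0}g(t)/t^\nu=\infty$, we have $\sum_kg(\psi(x_k))=\infty$.*

**Proof:** The first two statements follow by inserting the indicated sequences into (15). For the first we use $\sum_{k<N}(k+1)^{1/\nu-1}\le\nu N^{1/\nu}$.

For the third, choose $t_i>0$, $i\ge1$, such that

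$$g(t_i)\ge i\,(2^it_i)^\nu,\qquad N_i:=\Bigl\lfloor\Bigl(\frac{c_0}{\nu2^it_i}\Bigr)^\nu\Bigr\rfloor\ge1.$$

The sequence $\epsilon_k:=\sum_{i:\,N_i>k}t_i$ satisfies (15). For every $i$ we then have

$$\sum_kg(\psi(x_k))\ge N_i\,g(t_i)\ge\tfrac i2(c_0/\nu)^\nu.\qquad■$$

With Lemma 3.1 this proves the first two claims of the introduction. The second derivatives of (7) do not depend on $\Lambda$, and hence not on $M$. For $q=1$ and large $M$ the result therefore covers trust-region methods that use exact Hessians $\sum_i\lambda_i\nabla^2f_i(x)$ with bounded multipliers $\lambda_i$.

## 6 A Method Attaining the Bounds

We now consider problems with $f\in C^4$ and

$$F(x_0)\le K,\qquad\|D^if\|\le K\ \text{ on }\mathbf R^n,\quad1\le i\le4. \tag{17}$$

Through Theorem 6.1 we take

$$h(y)=\sum_i|y_i|^p,\qquad1<p<\infty,\qquad q:=\min(p,2).$$

Constants may depend on $n,m,p,\gamma,K$, and $\asymp$ denotes a two-sided estimate with such constants.

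The method follows steepest descent curves of cubic polynomials in a metric adapted to $h$. We first show that such a curve can be replaced by a polygon with few edges, each of which starts downhill. The tool is the following result of D'ACUNTO and KURDYKA [8]:

> There is a $\Gamma=\Gamma(n)\ge1$ such that any arc of a gradient trajectory of a polynomial of degree at most 3 on $\mathbf R^n$ that lies in a ball of radius $\rho$ has length at most $\Gamma\rho$.

By a linear change of variables this holds for every inner product norm $|.|$. We write $|.|^*$ for the dual norm and put $\kappa:=1/(12\Gamma)$.

**Lemma 6.1** *Let $z(t)$, $0\le t\le T$, be a steepest descent curve of a polynomial $P$ of degree at most 3, parametrized by arc length, both with respect to $|.|$. Assume $|\nabla P(z(t))|^*\ge\sigma>0$, and define the slopes*

$$\operatorname{sl}(t,\tau):=-\nabla P(z(t))\,\frac{z(\tau)-z(t)}{|z(\tau)-z(t)|},\qquad t<\tau.$$

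*Then there are $0=t_0<\dots<t_N=T$, with $N$ bounded in terms of $n$ alone, such that*

$$\operatorname{sl}(t_0,t_1)\ge\kappa\sigma,\qquad\operatorname{sl}(t_i,t_{i+1})=\kappa\sigma\quad\text{for }1\le i<N.$$

**Proof:** Assume $z(0)=0$. The curve is injective, since $P$ decreases along it. For $t<\tau$ the distance $d_\tau(t):=|z(\tau)-z(t)|$ has derivative $-\operatorname{sl}(t,\tau)/|\nabla P(z(t))|^*$. Hence

$$\operatorname{sl}(t,\tau)\le\kappa\sigma\quad\text{implies}\quad d_\tau'(t)\ge-\kappa. \tag{18}$$

Moreover $\operatorname{sl}(t,\tau)\to|\nabla P(z(\tau))|^*>\kappa\sigma$ as $t\uparrow\tau$.

Call $t<\tau$ a *predecessor* of $\tau$ if $\operatorname{sl}(t,\tau)=\kappa\sigma$, or if $t=0$ and $\operatorname{sl}(0,\tau)\ge\kappa\sigma$. We need a short chain of predecessors from $T$ to $0$.

For $\tau>0$ let $\tau^*$ be the least $t$ with $\operatorname{sl}(t,\tau)\ge\kappa\sigma$. It is a predecessor of $\tau$, and (18) gives

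$$d_\tau(t)\le d_\tau(t')+\kappa t'\quad\text{for }0\le t\le t'\le\tau^*. \tag{19}$$

Thus $z([0,\tau^*])$ lies in a ball of radius $\tau-\tau^*+\kappa\tau^*$. The length bound yields $\tau^*\le\Gamma(\tau-\tau^*)+\tau^*/2$, that is

$$\tau^*\le\vartheta\tau,\qquad\vartheta:=2\Gamma/(2\Gamma+1).$$

Call $t$ *remote* if $|z(t)|\ge4\kappa t$. We claim that any $\tau$ which is not remote has a remote predecessor. Let $t'$ maximize $d_\tau$ on $[0,\tau]$. The length bound gives $d_\tau(t')\ge12\kappa\tau>d_\tau(0)$. So $t'$ is an interior point, and $\operatorname{sl}(t',\tau)=0$. Let $t$ be the first time after $t'$ with $\operatorname{sl}(t,\tau)=\kappa\sigma$. By (18), $d_\tau(t)\ge11\kappa\tau$. Hence $|z(t)|\ge7\kappa\tau$, which proves the claim.

Let $\tau_0$ be $T$ if $T$ is remote, and otherwise a remote predecessor of $T$. As long as $\tau_j>0$, obtain $\tau_{j+1}$ from $\tau_j^*$ in the same way. Then all $\tau_j$ are remote, and $\tau_{j+1}\le\tau_j^*\le\vartheta\tau_j$.

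Put $w_j:=z(\tau_j)$ and fix an integer $J$ with $\vartheta^J\le4\kappa$. If $i\ge j+J$ and $\tau_i>0$, then

$$0<|w_i|\le\tau_i\le4\kappa\tau_j\le|w_j|.$$

By (19) with $\tau=\tau_j$, $t=0$, $t'=\tau_i$, and by the triangle inequality,

$$|w_j|-\tfrac14|w_i|\ \le\ |w_j-w_i|\ \le\ |w_j|-|w_i|+|w_i|\cdot\Bigl|\frac{w_j}{|w_j|}-\frac{w_i}{|w_i|}\Bigr|.$$

So the directions of the nonzero vectors among $w_0,w_J,w_{2J},\dots$ have mutual distances at least $3/4$. There are at most $4^n$ such directions. Hence $\tau_j=0$ for some $j\le4^nJ$, and $N\le2\cdot4^nJ+1$. ■

Next we define the metric. Put $\phi(y):=|y|^p$ and $\mu_y(\omega):=\omega^2(|y|+\omega)^{p-2}$ for $y\in\mathbf R$, $\omega>0$. We use the elementary estimates

$$\begin{aligned}
|\phi'(y\pm\omega)-\phi'(y)|&\asymp\mu_y(\omega)/\omega,\\
\mu_y(\theta\omega)&\le\theta^q\mu_y(\omega)&&\text{for }0<\theta\le1,\\
\mu_{y'}(\omega)&\asymp\mu_y(\omega)&&\text{for }|y'-y|\le\omega.
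\end{aligned} \tag{20}$$

Given $\epsilon\in(0,1]$, define $\ell\le1$ and $\Delta$ by

$$(2m+1)\,\ell^{2q-1}=\epsilon,\qquad\Delta:=\ell^{2q}.$$

For $x\in\mathbf R^n$ let $\omega_i=\omega_i(x)$ be the solution of $\mu_{f_i(x)}(\omega_i)=\Delta$, and put

$$|s|_x^2:=\frac{\|s\|^2}{\ell^2}+\sum_i\frac{(\nabla f_i(x)s)^2}{\omega_i^2}.$$

Let $P$ be the cubic Taylor polynomial at $x$ of the function $z\mapsto\sum_i\phi'(f_i(x))f_i(z)$. Note that $\nabla P(x)=\nabla F(x)$.

**Lemma 6.2** *There is a constant $c_1\in(0,1]$ such that the following holds with $\sigma_0:=c_1\Delta/2$. For each $\zeta>0$ there is a $\theta\in(0,\frac16]$, independent of $x$ and $\epsilon$, such that for $F(x)\le K$ and all $z,w$ in $\mathcal E:=\{z:|z-x|_x\le\theta\}$*

1. *$|\nabla_s\varphi(z,w-z)-\nabla P(z)|_x^*\le\zeta\sigma_0$, and in particular $|\nabla F(z)-\nabla P(z)|_x^*\le\zeta\sigma_0$,*
2. *$|\nabla F(z)|_x^*\le2\sigma_0$ implies $\psi(z)\le\epsilon$,*
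3. *$|.|_z^*\le C|.|_x^*$.*

**Proof:** If $\omega_i\le1$, then $\Delta\le\omega_i^q\mu_{f_i(x)}(1)\le C\omega_i^q$ by (20). So in any case $\omega_i\ge c\ell^2$. Since $\|z-x\|\le\theta\ell$, we get for small $\theta$ and all $s$

$$|\nabla f_i(z)s-\nabla f_i(x)s|\le C\theta\ell\|s\|\le\omega_i\|s\|/\ell.$$

It follows that

$$|\nabla f_i(z)s|\le2\omega_i|s|_x,\qquad|f_i(z)-f_i(x)|\le2\theta\omega_i, \tag{21}$$

$$|s|_x\le(m+1)\frac{\|s\|}{\ell}+\sum_i\frac{|\nabla f_i(z)s|}{\omega_i}. \tag{22}$$

For the first assertion put $y_i:=f_i(z)+\nabla f_i(z)(w-z)$. By (21), $|y_i-f_i(x)|\le6\theta\omega_i$. The monotonicity of $\phi'$ and (20) give

$$|\phi'(y_i)-\phi'(f_i(x))|\le C\theta^{q-1}\Delta/\omega_i.$$

By (21) and Taylor's formula,

$$\Bigl|\sum_i\phi'(y_i)\nabla f_i(z)s-\nabla P(z)s\Bigr|\le C\bigl(\theta^{q-1}\Delta+\theta^3\ell^4\bigr)|s|_x.$$

The sum on the left is $\nabla_s\varphi(z,w-z)s$. As $\ell^4\le\Delta$ and $q>1$, the first assertion holds for small $\theta$, whatever the constant $c_1$ is.

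For the second let $y:=f_i(z)$. By (20) and (21) there is a $c_1\in(0,1]$, depending only on $p$, such that $|\phi'(y+t)-\phi'(y)|\ge c_1\Delta/\omega_i$ for $|t|\ge\omega_i$. Integration gives

$$\phi(y+t)-\phi(y)-\phi'(y)t\ge c_1\Delta\,(|t|/\omega_i-1),\qquad t\in\mathbf R.$$

We insert $t=\nabla f_i(z)s$ with $\|s\|\le1$, sum over $i$, and use $\nabla F(z)s\ge-c_1\Delta|s|_x$ and (22). The result is

$$\varphi(z,s)-F(z)\ge-c_1\Delta\bigl((m+1)/\ell+m\bigr)\ge-\epsilon.$$

Finally, (20) and (21) give $\mu_{f_i(z)}(\omega_i(x))\ge c\Delta$, and hence $\omega_i(z)\le C\omega_i(x)$. So (22) implies $|s|_x\le C|s|_z$, which is the third assertion. ■

We fix

$$\gamma':=\tfrac12(1+\gamma),\qquad\zeta:=\tfrac12\min(\kappa,\ 1-\gamma/\gamma')$$

and the corresponding $\theta$.

**Lemma 6.3** *Let $F(x)\le K$, $z,w\in\mathcal E$, $s:=w-z\ne0$ and $\sigma\ge\sigma_0$. If*

$$P(z)-P(w)\ge\sigma|s|_x,\qquad\kappa\sigma|s|_x\le-\nabla P(z)s\le\sigma|s|_x/\gamma', \tag{23}$$

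*then $s$ is a step of type I from $z$, with $t=1$, $S=\mathbf R^n$ and positive definite $B$.*

**Proof:** We use the first part of Lemma 6.2 throughout. The vector $y:=-\nabla_s\varphi(z,s)^T$ satisfies $y^Ts\ge(\kappa-\zeta)\sigma|s|_x>0$. So the BFGS update of the identity,

$$B:=I-\frac{ss^T}{s^Ts}+\frac{yy^T}{y^Ts},$$

is positive definite with $Bs=y$. Thus $s$ is a stationary point, and hence the minimizer, of the strictly convex function $\Phi(z,.)$. Furthermore $\|s\|\le2\theta\ell\le R$, and

$$F(z)-F(w)\ge(1-\zeta)\sigma|s|_x,$$

$$F(z)-\Phi(z,s)\le F(z)-\varphi(z,s)\le-\nabla F(z)s\le(1/\gamma'+\zeta)\sigma|s|_x.$$

By the choice of $\zeta$, these inequalities imply (3). ■

**Theorem 6.1** *Let $1<p<\infty$ and $h(y)=\sum|y_i|^p$. For every problem satisfying (17) and every $\epsilon\in(0,1]$ there is a run of at most $C\epsilon^{-\nu_p}$ steps of type I from $x_0$ to a point with $\psi\le\epsilon$. Its steps have $t=1$, $S=\mathbf R^n$ and positive definite $B$. They are determined by $\epsilon$, the constants, and the values and first three derivatives of $f$ at the iterates.*

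**Proof:** The run is divided into stages. Let a stage begin at $x$, where $F(x)\le K$. If $|\nabla F(x)|_x^*\le\sigma_0$, then $\psi(x)\le\epsilon$ and we stop. Otherwise let $z(t)$ be the steepest descent curve of $P$ from $x$, parametrized by arc length with respect to $|.|_x$. It stays in $\mathcal E$ for $t\le\theta$. Put

$$G(t):=|\nabla P(z(t))|_x^*/\sigma_0,\qquad V(t):=\int_0^tG(t')\,dt'.$$

The stage ends at $z(T)$, where $T$ is chosen as follows.

- If $G$ reaches the value 1 in $[0,\theta]$, let $T$ be the first such time. Then $\psi(z(T))\le\epsilon$ by Lemma 6.2, and we call the stage *final*.
- Otherwise $G>1$ on $[0,\theta]$. Since $\int_{\theta/2}^\theta G\exp(-V)\,dt\le1$, we can choose $T\in[\theta/2,\theta]$ with

$$G(T)\le(2/\theta)\exp V(T). \tag{24}$$

To get from $x$ to $z(T)$, cut $[0,T]$ at the first times at which $G$ takes the values $(\gamma')^iG(0)$, $i=1,2,\dots$. As $G\ge1$, there are at most $1+\log G(0)/\log(1/\gamma')$ pieces. On the piece that starts with the value $(\gamma')^iG(0)$, $i\ge0$, we have

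$$|\nabla P|_x^*\ge\sigma:=\sigma_0\max\bigl(1,(\gamma')^{i+1}G(0)\bigr),$$

and at its initial point $|\nabla P|_x^*\le\sigma/\gamma'$.

Apply Lemma 6.1 to each piece. Every edge of the resulting polygon satisfies the slope conditions in (23). It also satisfies the first condition, because $P$ decreases at a rate of at least $\sigma$ along the corresponding arc. By Lemma 6.3 the edges are steps of type I. The stage therefore takes at most

$$C(1+\log G(0)) \tag{25}$$

steps.

It remains to sum (25) over the stages. A stage that is not final has $V(T)\ge T\ge\theta/2$, and by Lemma 6.2

$$F(x)-F(z(T))\ge\sigma_0\bigl(V(T)-\zeta T\bigr)\ge\sigma_0V(T)/2.$$

So there are finitely many such stages, and their values $V(T)$ add up to at most $2K/\sigma_0$.

By the first and third parts of Lemma 6.2, the initial value of $G$ in the following stage is at most $C(G(T)+1)$. In view of (24) and (25), that stage takes at most $C(1+V(T))\le CV(T)$ steps. The very first stage has $G(0)\le C/\Delta$. The total number of steps is thus at most

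$$C\bigl(1+\log(1/\Delta)\bigr)+CK/\sigma_0\le C/\Delta\le C\epsilon^{-2q/(2q-1)}.\qquad■$$

We can now determine the complexity of the class. Let $h(y)=\sum|y_i|^p$ for $1\le p<\infty$ and $h(y)=\max|y_i|$ for $p=\infty$. For each problem satisfying (17), take the least number of type I steps that lead from $x_0$ to a point with $\psi\le\epsilon$. Let $N_p(\epsilon)$ be the supremum of these numbers.

**Theorem 6.2** *Fix $m,n\ge2$, $1\le p\le\infty$, $\gamma\in(0,1)$, $R\ge1$ and a sufficiently large $K$. Then, with $\nu_p$ from (2),*

$$N_p(\epsilon)\asymp\epsilon^{-\nu_p}\qquad\text{as }\epsilon\to0.$$

**Proof:** The lower bound follows from Lemma 3.1 and the first part of Theorem 5.2, applied with $2\epsilon$. For $1<p<\infty$ the upper bound is Theorem 6.1.

For $p=1,\infty$ the upper bound is the known one behind (1). Choose $C_2\ge1$ with $|F(x+s)-\varphi(x,s)|\le C_2\|s\|^2$. Take $B=0$, the unit ball as $S$, and $t=(1-\gamma)\epsilon/C_2$. While $\psi(x)>\epsilon$, convexity gives

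$$F(x)-\varphi(x,s)\ge t\epsilon=C_2t^2/(1-\gamma).$$

So (3) holds, and each step decreases $F$ by at least $\gamma t\epsilon$. ■

## 7 Concluding Remarks

The lower bounds concern problems on all of $\mathbf R^n$ with bounded derivatives. The valley used for accuracy $\epsilon$ has length of order $1/\epsilon$, and nothing is claimed for iterations confined to a fixed compact set. The examples depend on $\gamma$, $R$ and $M$, but on no other feature of the algorithm. Indefinite second-order terms are covered only for norms that are nondifferentiable at a nonzero point.

Theorem 6.1 shows that the lower bounds cannot be raised, but it is not meant as a practical method. It counts steps and ignores the work of tracing the descent curves. Its constant depends on the dimensions, and no bound on the matrices $B$ is asserted. It bounds the time needed to reach a small value of $\psi$, and does not assert a summability property like (1).
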